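# A SHORT PROOF OF HAGER'S ERROR ESTIMATE FOR MULTIPLIER METHODS IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Hager's error estimate for the augmented Lagrangian approximation to a nonlinear control problem with convex control constraints. The setting is the original one: twice continuously differentiable data, integral and pointwise coercivity, and small values of both the penalty parameter and its product with the multiplier error. The estimate is obtained for every exponent between $1$ and $\infty$, with the original constant. The proof rests on the observation that one explicit projected gradient step is a contraction in a weighted sum of the $L^2$ and $L^\infty$ norms. No linear-quadratic problem has to be solved, and no implicit function theorem is invoked. Local convergence of the multiplier iteration follows, as does local optimality when the multiplier approximation is square integrable.

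**Key words.** multiplier method, optimal control, two-norm discrepancy, contraction mapping

**AMS subject classifications.** 49K40, 49M37

## 1. Introduction

This paper concerns the error that arises when the dynamics of a control problem are handled by a multiplier and a penalty. On $I=[0,1]$, consider the problem

$$
\begin{aligned}
&\text{minimize } C(z)=\int_I h(x(t),u(t))\,dt\\
&\text{subject to } \dot x=f(x,u),\quad u(t)\in\Omega\ \text{ a.e.},\quad x(0)=a,\quad z=(x,u)\in W^{1,\infty}\times L^\infty,
\end{aligned}
\tag{1}
$$

where $x(t)\in R^n$ and $\Omega$ is a nonempty closed convex subset of $R^m$. Write $F(z)=f(z)-\dot x$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ be the $L^2$ inner product and the $L^q$ norm. Given $\varepsilon>0$ and an approximation $p^h$ to the costate $p^*$, the multiplier method replaces (1) by

$$
\begin{aligned}
&\text{minimize } J(z)=C(z)+\langle p^h,F(z)\rangle+\frac1{2\varepsilon}\|F(z)\|_2^2\\
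&\text{subject to } u(t)\in\Omega\ \text{ a.e.},\quad x(0)=a.
\end{aligned}
\tag{2}
$$

The method goes back to Hestenes [11] and Powell [17]; see also Bertsekas [1]. The main theorem of Hager [9, Theorem 2] says that, under smoothness and coercivity assumptions and for small $\varepsilon$ and $\varepsilon\|p^h-p^*\|_q$, the optimality system of (2) has a solution within $O(\varepsilon\|p^h-p^*\|_q)$ of that of (1). The control error is measured in $L^\infty$. The obstacle is the two-norm discrepancy: coercivity is available in $L^2$, and differentiability in $L^\infty$.

Hager's proof has two layers. The first treats a linear-quadratic problem. An existence theorem for quadratic programs in Hilbert space provides a minimizer, minimizers are identified with solutions of the linearized optimality system, and an $L^2$ stability estimate is proved and then improved to $L^\infty$. The second layer is a version of Robinson's implicit function theorem [18], which iterates the solution operator built in the first. The later stability theory of Dontchev and Hager [3] and of Dontchev, Hager, Poore, and Yang [4] covers more general problems and keeps these two layers. See [5] for the abstract theory and [12] for a survey. In a recent analysis of Newton's method without control constraints, Feng and Zhang [7] also resolve the discrepancy through linear-quadratic theory, using a Riccati equation.

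We do not construct the solution operator. We iterate an explicit map instead: integrate the state equation forward, integrate the adjoint equation backward, and take one projected gradient step. For the linearized system, this map turns a difference $v$ of feasible controls into a difference $v^+$ with

$$
\|v^+\|_2\le\theta\|v\|_2,\qquad \|v^+\|_\infty\le\theta\|v\|_\infty+\|v\|_2,\qquad \theta<1.
$$

It is therefore a contraction in $\|v\|_\infty+\kappa\|v\|_2$ for large $\kappa$. This norm is equivalent to the $L^\infty$ norm, so contraction and differentiability hold in the same space. Hager's theorem then follows from one lemma and one application of Banach's fixed point theorem. Apart from calculus and the first-order conditions for (1), the only other tools are Gronwall's inequality and the basic properties of projection onto a convex set.

Several ingredients are borrowed. The projected gradient step is due to Goldstein [8] and to Levitin and Polyak [13], and its contractivity in Hilbert space is the familiar argument for the theorem of Lions and Stampacchia [14]. Tian and Dunn [20] and Dunn [6] study local convergence of gradient projection for control problems in $L^2$ and $L^\infty$. Smith and Bullo [19] study contractivity of a forward-backward sweep for contracting dynamics. Inequalities coupling a strong and a weak norm go back to Doeblin and Fortet [2], and Hairer and Mattingly [10] tune the weight in a norm to get a one-step contraction for Markov chains. Treating the nonlinear remainder as data for the linearized system is the device of [18] and [9]. The contribution here is to combine these ideas so that the linear-quadratic theory is no longer needed.

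Section 2 proves the contraction lemma, § 3 sets up the nonlinear system, and § 4 proves the error estimate. Section 5, which is not needed for the estimate, establishes local optimality. The finite-element analysis in [9, § 6] is a separate matter and is not considered.

## 2. The linear problem

Fix $1\le q\le\infty$. We give $W^{1,q}$ the norm $\|x\|_{1,q}=\|x\|_q+\|\dot x\|_q$, which dominates $\|x\|_\infty$. The spaces

$$
X=W^{1,q}\times L^\infty\times W^{1,q},\qquad Y=L^q\times L^\infty\times L^q
$$

carry the sum of the norms of their factors. Let $U$ be the set of $u\in L^2$ with $u(t)\in\Omega$ almost everywhere, and let $K$ be the closed set of $\zeta=(x,u,p)\in X$ with $u\in U$.

Let $A$, $B$, and the symmetric matrix

$$
P=\begin{bmatrix}Q&S\\ S^T&R\end{bmatrix}
$$

be essentially bounded functions of $t$. For data $y=(y_1,y_2,y_3)\in Y$, consider the following system for $\zeta\in K$:

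$$
\begin{aligned}
&\dot p+A^Tp+Qx+Su=y_1, && p(1)=0,\\
&\langle B^Tp+S^Tx+Ru-y_2,\ w-u\rangle\ge0 &&\text{for all } w\in U,\\
&Ax+Bu-\dot x=y_3, && x(0)=a.
\end{aligned}
\tag{3}
$$

With a control variation $v\in L^2$ we associate the solutions $\xi_v$ and $\psi_v$ of

$$
\dot\xi=A\xi+Bv,\quad \xi(0)=0,\qquad -\dot\psi=A^T\psi+Q\xi+Sv,\quad \psi(1)=0.
\tag{4}
$$

The coercivity assumptions, numbered (9) and (15) in [9], are that for some $\alpha>0$,

$$
\langle(\xi_v,v),P(\xi_v,v)\rangle\ge\alpha\|v\|_2^2\quad\text{for all } v\in U-U,
\tag{5}
$$

$$
v^TR(t)v\ge\alpha|v|^2\quad\text{for a.e. } t\in I \text{ and all } v\in\Omega-\Omega.
\tag{6}
$$

Put $Gv=B^T\psi_v+S^T\xi_v$. Gronwall's inequality bounds $\|\xi_v\|_\infty$ and $\|\psi_v\|_\infty$ by a multiple of $\|v\|_2$. Hence there is a constant $M>\max\{1,\alpha,\|R\|_\infty\}$ such that, for all $v\in L^\infty$,

$$
\|Gv\|_\infty\le M\|v\|_2,\qquad \|Rv+Gv\|_2\le M\|v\|_2,\qquad \|\xi_v\|_{1,q}+\|\psi_v\|_{1,q}\le M\|v\|_\infty.
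\tag{7}
$$

Set $\tau=\alpha/M^2$, $\theta=(1-\alpha^2/M^2)^{1/2}$, and $\kappa=2/(1-\theta)$. The norm

$$
\|\zeta\|_*=\|x\|_{1,q}+\|p\|_{1,q}+M\kappa\bigl(\|u\|_\infty+\kappa\|u\|_2\bigr)
$$

is equivalent to $\|\zeta\|_X$, and $\|\zeta\|_X\le\|\zeta\|_*$.

Let $\Pi$ be the Euclidean projection onto $\Omega$, applied at each $t$. Define $\Psi:K\times Y\to K$ by $\Psi(\zeta,y)=(x^+,u^+,p^+)$, where the components are computed in the order

$$
\begin{aligned}
\dot x^+&=Ax^++Bu-y_3, && x^+(0)=a,\\
-\dot p^+&=A^Tp^++Qx^++Su-y_1, && p^+(1)=0,\\
u^+&=\Pi\bigl(u-\tau(B^Tp^++S^Tx^++Ru-y_2)\bigr).
\end{aligned}
\tag{8}
$$

Since $\Pi$ is also the $L^2$ projection onto $U$, a control $u\in U$ satisfies $u=\Pi(u-\tau g)$ exactly when $\langle g,w-u\rangle\ge0$ for all $w\in U$. Thus $\zeta$ solves (3) if and only if $\zeta=\Psi(\zeta,y)$.

**LEMMA 1.** *If (5) and (6) hold, then there is a constant $b>0$ such that*

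$$
\|\Psi(\zeta,y)-\Psi(\tilde\zeta,\tilde y)\|_*\le\Bigl(1-\frac1\kappa\Bigr)\|\zeta-\tilde\zeta\|_*+b\|y-\tilde y\|_Y
\tag{9}
$$

*for all $\zeta,\tilde\zeta\in K$ and $y,\tilde y\in Y$.*

*Proof.* By Gronwall's inequality, $x^+$ and $p^+$ are Lipschitz functions of $y$ with values in $W^{1,q}$, uniformly in $\zeta$. Since $\Pi$ is nonexpansive at each $t$, the same is true of $u^+$ with values in $L^\infty$. This gives $b$, and it remains to treat $y=\tilde y$.

Let $v=u-\tilde u$. The difference of the two images is $(\xi_v,v^+,\psi_v)$, where

$$
|v^+|\le|v-\tau(Rv+Gv)|\quad\text{a.e.}
$$

Integration by parts in (4) gives

$$
\langle\psi_v,Bv\rangle=\langle\psi_v,\dot\xi_v-A\xi_v\rangle=\langle Q\xi_v+Sv,\xi_v\rangle,
$$

so $\langle Rv+Gv,v\rangle$ equals the left side of (5). In any inner product space, the relations $(g,v)\ge\alpha|v|^2$ and $|g|\le M|v|$ imply

$$
|v-\tau g|^2\le(1-2\tau\alpha+\tau^2M^2)|v|^2=\theta^2|v|^2.
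$$

Apply this in $L^2$ with $g=Rv+Gv$, using (5), and in $R^m$ with $g=R(t)v(t)$, using (6). Since $\tau\|Gv\|_\infty\le\|v\|_2$ by (7), we obtain

$$
\|v^+\|_2\le\theta\|v\|_2,\qquad \|v^+\|_\infty\le\theta\|v\|_\infty+\|v\|_2.
$$

Together with the last bound in (7), these give

$$
\begin{aligned}
\|(\xi_v,v^+,\psi_v)\|_*&\le M\|v\|_\infty+M\kappa\bigl(\theta\|v\|_\infty+\|v\|_2+\kappa\theta\|v\|_2\bigr)\\
&=\Bigl(\theta+\frac1\kappa\Bigr)M\kappa\bigl(\|v\|_\infty+\kappa\|v\|_2\bigr).
\end{aligned}
$$

As $\theta+1/\kappa=1-1/\kappa$, this proves (9). □

Let $\lambda$ be the smallest constant such that

$$
\|\zeta-\tilde\zeta\|_X\le\lambda\|y-\tilde y\|_Y
\tag{10}
$$

whenever $\zeta$ and $\tilde\zeta$ solve (3) with data $y$ and $\tilde y$. Applying (9) to these two fixed points shows that $\lambda\le\kappa b$. This $\lambda$ is the best value of the Lipschitz constant that appears in Hager's theorem.

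## 3. The nonlinear system

Let $z^*=(x^*,u^*)$ solve (1). The smoothness assumption of [9] is the following.

**(S)** The functions $f$ and $h$ are $C^2$ on a bounded open set $\Sigma\subset R^{n+m}$, and for some $\delta>0$ the open ball of radius $\delta$ about $z^*(t)$ lies in $\Sigma$ for almost every $t$.

Let $H(x,u,p)=h(x,u)+p^Tf(x,u)$. In terms of $p=p^h+F(z)/\varepsilon$, the optimality system of (2), which is (22) in [9], asks for $\zeta=(x,u,p)\in K$ with

$$
\begin{aligned}
&\dot p+H_x(\zeta)=0, && p(1)=0,\\
&\langle H_u(\zeta),w-u\rangle\ge0 &&\text{for all } w\in U,\\
&f(x,u)-\dot x-\varepsilon(p-p^h)=0, && x(0)=a.
\end{aligned}
\tag{11}
$$

The costate $p^*$ is the solution of the first line when $(x,u)=z^*$. By the minimum principle [16], $\zeta^*=(x^*,u^*,p^*)$ satisfies (11) with $\varepsilon=0$.

From now on $A=f_x(z^*)$, $B=f_u(z^*)$, and $P=H_{zz}(\zeta^*)$. Collect the expressions in (11) and (3) into maps with values in $Y$:

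$$
T_\varepsilon(\zeta)=\begin{bmatrix}\dot p+H_x(\zeta)\\ H_u(\zeta)\\ f(x,u)-\dot x-\varepsilon(p-p^h)\end{bmatrix},\qquad
L\zeta=\begin{bmatrix}\dot p+A^Tp+Qx+Su\\ B^Tp+S^Tx+Ru\\ Ax+Bu-\dot x\end{bmatrix}.
$$

If $\|\zeta-\zeta^*\|_X<\delta/2$, then $p(t)$ stays in a fixed bounded set and $(x(t),u(t))$ stays in a fixed compact subset of $\Sigma$. There the derivatives of $f$ and $h$ through second order are bounded and uniformly continuous. Hence $A$, $B$, and $P$ are essentially bounded, $T_\varepsilon$ is continuously Fréchet differentiable on this ball, and $T_0'(\zeta^*)=L$. For $0\le\rho<\delta/2$, define

$$
D_\rho=\sup_{\|\zeta-\zeta^*\|_X\le\rho}\|T_\varepsilon'(\zeta)-L\|,
$$

and let $\omega(\rho)$ be its value for $\varepsilon=0$. Then $\omega$ is nondecreasing and independent of $p^h$, and

$$
D_\rho\le\varepsilon+\omega(\rho),\qquad \omega(\rho)\to0\ \text{ as }\rho\to0.
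\tag{12}
$$

## 4. Error estimates

We can now prove [9, Theorem 2].

**THEOREM 1.** *Let $z^*$ solve (1), assume (S), (5), and (6), and let $1\le q\le\infty$. There are positive constants $\bar\varepsilon$ and $\bar\eta$ with the following property. If $0<\varepsilon\le\bar\varepsilon$, $p^h\in L^q$, and $\eta:=\varepsilon\|p^h-p^*\|_q\le\bar\eta$, then (11) has a solution $\zeta_\varepsilon=(x_\varepsilon,u_\varepsilon,p_\varepsilon)$ such that*

$$
\|x_\varepsilon-x^*\|_{1,q}+\|u_\varepsilon-u^*\|_\infty+\|p_\varepsilon-p^*\|_{1,q}\le\frac{\lambda\,\varepsilon\|p^h-p^*\|_q}{1-\lambda D_\rho},
\tag{13}
$$

*where $\rho=2\kappa b\eta$ and $\lambda D_\rho\le\frac12$. Moreover, $D_\rho\to0$ as $\varepsilon\to0$, uniformly for $p^h$ in bounded subsets of $L^q$.*

*Proof.* The last assertion follows from (12). Also by (12), we can choose $\bar\varepsilon$ and $\bar\eta$ so that $\rho<\delta/2$ and $\kappa bD_\rho\le\frac12$ whenever $\varepsilon\le\bar\varepsilon$ and $\eta\le\bar\eta$. In particular, $\lambda D_\rho\le\frac12$.

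Put $E(\zeta)=L\zeta-T_\varepsilon(\zeta)$. A point $\zeta$ solves (11) exactly when it solves (3) with data $E(\zeta)$, that is, when it is a fixed point of

$$
\Phi(\zeta)=\Psi(\zeta,E(\zeta)).
$$

In the same way, $\zeta^*=\Psi(\zeta^*,y^*)$ with $y^*=L\zeta^*-T_0(\zeta^*)$. The definition of $T_\varepsilon$ and the mean value inequality give

$$
\|E(\zeta^*)-y^*\|_Y=\eta,\qquad \|E(\zeta)-E(\tilde\zeta)\|_Y\le D_\rho\|\zeta-\tilde\zeta\|_X
\tag{14}
$$

for $\zeta$ and $\tilde\zeta$ in the closed set $N=\{\zeta\in K:\|\zeta-\zeta^*\|_*\le\rho\}$.

By (9) and (14), the Lipschitz constant of $\Phi$ on $N$ in the norm $\|\cdot\|_*$ is at most

$$
1-\frac1\kappa+bD_\rho\le1-\frac1{2\kappa},
$$

and $\|\Phi(\zeta^*)-\zeta^*\|_*\le b\eta=\rho/(2\kappa)$. Thus $\Phi$ is a contraction of $N$ into itself, and it has a fixed point $\zeta_\varepsilon$. Finally, (10) and (14) yield

$$
\|\zeta_\varepsilon-\zeta^*\|_X\le\lambda\|E(\zeta_\varepsilon)-y^*\|_Y\le\lambda\eta+\lambda D_\rho\|\zeta_\varepsilon-\zeta^*\|_X,
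$$

which is (13). □

*Remark.* The statement in [9] mentions only the smallness of $\eta$, but its proof also takes $\varepsilon$ small, to secure $\lambda D_\rho<1$. For a fixed $p^h\ne p^*$ the two requirements are the same, and for $p^h=p^*$ the point $\zeta^*$ solves (11) for every $\varepsilon$. When $p^h$ varies, the restriction on $\varepsilon$ cannot be dropped. Take $n=m=1$, no control constraint, $f=0$, $a=0$, and $h=(u^2-x^2)/2$. Then $\zeta^*=0$, the hypotheses hold, and (11) implies

$$
\ddot p+\varepsilon p=\varepsilon p^h,\qquad \dot p(0)=p(1)=0.
$$

For $\varepsilon=\pi^2/4$ and $p^h=s\cos(\pi t/2)$, integration against $\cos(\pi t/2)$ shows that there is no solution for any $s\ne0$.

The convergence result for the multiplier iteration [9, Corollary 1] follows by induction, as it does there.

**COROLLARY 1.** *Under the hypotheses of Theorem 1, let $0<r<1$ and $p_0\in L^q$. Suppose that $0<\varepsilon_k\le\bar\varepsilon$ and $2\lambda\varepsilon_k\le r$ for all $k\ge0$, and that $\varepsilon_0\|p_0-p^*\|_q\le\bar\eta$. Then there are solutions $\zeta_{k+1}=(x_{k+1},u_{k+1},p_{k+1})$ of (11), with $\varepsilon=\varepsilon_k$ and $p^h=p_k$, such that*

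$$
\|\zeta_k-\zeta^*\|_X\le r^k\|p_0-p^*\|_q\quad\text{for all } k\ge1.
$$

*Proof.* Let $\eta_k=\varepsilon_k\|p_k-p^*\|_q$. If $\eta_k\le\bar\eta$, then Theorem 1 provides $\zeta_{k+1}$ with $\|\zeta_{k+1}-\zeta^*\|_X\le2\lambda\eta_k\le r\|p_k-p^*\|_q$. Since $\eta_{k+1}\le2\lambda\varepsilon_{k+1}\eta_k\le\eta_k$, the induction continues. □

## 5. Optimality

We finish by showing that $z_\varepsilon=(x_\varepsilon,u_\varepsilon)$ locally minimizes (2), which is the assertion of [9, Theorem 3]. The argument is the usual two-norm Taylor expansion (compare [15] and [4]). By the last line of (11), $F(z_\varepsilon)=\varepsilon(p_\varepsilon-p^h)$. The penalty term at $z_\varepsilon$ is therefore finite exactly when $p^h\in L^2$, so we assume this. Likewise, $x_\varepsilon\in W^{1,\infty}$ exactly when $p^h\in L^\infty$.

**THEOREM 2.** *Under the hypotheses of Theorem 1, and after decreasing $\bar\varepsilon$ and $\bar\eta$, there are positive constants $\beta$ and $\sigma$, independent of $\varepsilon$ and $p^h$, with the following property. If $p^h$ also lies in $L^2$, then*

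$$
J(z)\ge J(z_\varepsilon)+\beta\|z-z_\varepsilon\|_2^2
$$

*for every $z=(x,u)\in W^{1,2}\times L^\infty$ with $x(0)=a$, $u\in U$, and $\|z-z_\varepsilon\|_\infty\le\sigma$.*

*Proof.* Write $d=z-z_\varepsilon=(\xi,v)$ and $g=F(z)-F(z_\varepsilon)$. Below, $c$ denotes positive constants depending only on $A$, $B$, $P$, and $\alpha$. Given $0<\mu\le1$, use (S) and (13) to choose $\sigma$ and $\bar\eta$ so small that

$$
|f_z-[A\ \ B]|\le\mu,\qquad |H_{zz}(\cdot,p_\varepsilon)-P|\le\mu
$$

on the segment from $z_\varepsilon(t)$ to $z(t)$, for almost every $t$.

Since $p_\varepsilon=p^h+F(z_\varepsilon)/\varepsilon$, expanding the penalty gives

$$
J(z)-J(z_\varepsilon)=\int_I[H(z,p_\varepsilon)-H(z_\varepsilon,p_\varepsilon)]\,dt-\langle p_\varepsilon,\dot\xi\rangle+\frac1{2\varepsilon}\|g\|_2^2.
$$

By (11), $\langle p_\varepsilon,\dot\xi\rangle=\langle H_x(\zeta_\varepsilon),\xi\rangle$ and $\langle H_u(\zeta_\varepsilon),v\rangle\ge0$. Taylor's theorem therefore yields

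$$
J(z)-J(z_\varepsilon)\ge\frac12\langle d,Pd\rangle-\frac\mu2\|d\|_2^2+\frac1{2\varepsilon}\|g\|_2^2.
\tag{15}
$$

Split $d=(\xi_v,v)+(e,0)$, where $e=\xi-\xi_v$. Since $\|(\xi_v,v)\|_2\le c\|v\|_2$, condition (5) and Young's inequality give

$$
\tfrac12\langle d,Pd\rangle\ge2\beta\|d\|_2^2-c\|e\|_2^2
$$

for some $\beta>0$ depending only on $A$, $B$, $P$, and $\alpha$. From $\dot\xi=f(z)-f(z_\varepsilon)-g$ we have $|\dot e-Ae|\le|g|+\mu|d|$. As $e(0)=0$, Gronwall's inequality gives $\|e\|_2\le c(\|g\|_2+\mu\|d\|_2)$. Substituting in (15), we find

$$
J(z)-J(z_\varepsilon)\ge(2\beta-c\mu)\|d\|_2^2+\Bigl(\frac1{2\varepsilon}-c\Bigr)\|g\|_2^2.
$$

It suffices to take $c\mu\le\beta$ and $2c\bar\varepsilon\le1$. □
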